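# Smoothed Complexity of Sequential Parametric Convex Approximation for Bilinear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a smoothed analysis of sequential convex approximation methods for bilinear matrix inequalities (BMIs), including the algorithm of Lee and Hu. We minimize a convex function over a compact convex set subject to an arbitrary BMI, and add independent random affine terms of size $\sigma$ to the objective and the constraint. From the worst feasible initial point, the expected number of steps longer than $\varepsilon$ is at most $\Phi\log(1/\varepsilon)$ times a factor that is polynomial in the dimension, $1/\sigma$, the range of the objective and the parameters of the method. The quantity $\Phi$ is a volume, which is controlled by the scaling in Young's inequality. It is polynomially bounded when one of the two groups of variables has a fixed size. No constraint qualification, second-order condition or semialgebraicity is assumed. A similar bound holds for the expected number of stationary points, and almost surely every run converges to one of them. An example shows that $\Phi$ cannot be replaced by a smaller power of itself in the iteration bound.

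*Key words:* Bilinear matrix inequality; sequential convex approximation; smoothed analysis; stationary points.

## 1 Introduction

Many controller design problems require the minimization of a convex function under a bilinear matrix inequality (BMI) in two groups of variables $x$ and $y$. We call this a BMI problem (BMIP). Often $x$ contains large Lyapunov matrices, while $y$ contains a few gains or multipliers, known as complicating variables [1]. The BMIP is NP-hard already for a scalar $y$, since it then includes quadratic programming with one negative eigenvalue [2].

A common local approach is to replace the BMI repeatedly by a convex inner approximation. The general scheme was introduced in [3] and developed in [4]. In [5], it was applied to BMIs through convex-concave decompositions. In [6], Lee and Hu used Young's inequality and made its scaling matrix a variable of each subproblem. They proved that a bounded sequence of iterates has a stationary limit point if every feasible point satisfies the Mangasarian-Fromovitz constraint qualification.

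Less is known about the number of iterations. The worst-case bounds for methods of this kind are powers of the inverse tolerance; see, e.g., [7]. In [8], rates for related methods were obtained from the Kurdyka-Łojasiewicz inequality, and in [9], the linear rate near a regular minimizer was characterized. Regularity is generic for semialgebraic problems [10]. However, these local results bound neither the rate constants nor the time needed to reach the local regime in terms of the problem size.

Smoothed analysis [11] addresses such questions by adding small random noise to an arbitrary instance. In [12], it was applied to the $k$-means iteration. In [13], a polynomial bound was proved for quasi-concave minimization of fixed rank over integral polytopes. Both analyses concern finitely many combinatorial objects. In [14], smoothed iteration bounds were obtained for convex and gradient-dominated objectives. To our knowledge, no such bound is available for inner approximation methods with nonconvex constraints.

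We prove one for the algorithm of [6], without changing the algorithm. Consider any BMIP on a closed convex subset of $[-1,1]^n$ with $n_y$ complicating variables, and perturb $2n+1$ affine coefficients uniformly in $[-\sigma,\sigma]$. For fixed bounds on the bilinear term and the range of the objective, fixed algorithm parameters and $\sigma\le1$, the results are as follows.

1. From the worst feasible initial point, the expected number of steps longer than $\varepsilon$ is at most $(2n/\sigma)^{O(n_y)}\log(2/\varepsilon)$. Almost surely, every run converges to a stationary point (Proposition 5).
2. The expected number of all stationary points is at most $(2n/\sigma)^{O(n_y)}$ (Proposition 3).
3. With high probability, the multipliers of all subproblems obey a bound of the same form. A short step therefore certifies approximate stationarity (Proposition 4).
4. The exponent of $1/\sigma$ in the iteration bound must grow linearly with $n_y$ (Proposition 6).

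The upper bounds do not depend on the size of the matrix inequality or on its affine part. They concern stationary points of the perturbed problem, and each convex subproblem is assumed to be solved exactly.

The main idea is to use Young's inequality a second time, in the analysis. It yields a parametrization of subgradients that does not increase distances. In this parametrization, each step of the algorithm accounts for a definite volume, while the expected available volume is bounded. An unbalanced scaling makes the bound polynomial in the dimension of $x$.

## 2 Preliminaries

We mostly use the notation of [6]. Thus $\mathbb S^p$ denotes the symmetric $p\times p$ matrices, $X\circ Y=\operatorname{trace}(X^TY)$, and $\operatorname{He}\{X\}=X+X^T$. The Euclidean and spectral norms are written $\|\cdot\|$, and vol is Lebesgue measure. Let

$$\mathcal F[z]=C+\mathcal L[z]+\operatorname{He}\{\mathcal A[x]\mathcal B[y]\}\in\mathbb S^p,\qquad z=(x,y)\in\mathbb R^{n_x}\times\mathbb R^{n_y}=\mathbb R^n,$$

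where $\mathcal L,\mathcal A,\mathcal B$ are linear and $n_y\ge1$. Put $\lambda(z)=\lambda_{\max}(\mathcal F[z])$, and fix $\beta>0$ with

$$\|\mathcal A[x]\|^2\le\beta\|x\|^2,\qquad \|\mathcal B[y]\|^2\le\beta\|y\|^2 .$$

**Assumption 1** *The set $\Omega\subseteq[-1,1]^n$ is nonempty, closed and convex, and $f:\mathbb R^n\to\mathbb R$ is convex.*

**Assumption 2** *The vector $\omega=(a,b,t)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ is uniformly distributed on $[-\sigma,\sigma]^{2n+1}$, where $\sigma>0$.*

Both assumptions are in force throughout. The perturbed BMIP is

$$\min_{z\in\Omega}\ f_\omega(z):=f(z)+a^Tz\quad\text{s.t.}\quad \mathcal F_\omega[z]:=\mathcal F[z]+(b^Tz+t)I\preceq0. \tag{1}$$

We write $\lambda_\omega(z)=\lambda(z)+b^Tz+t$ and

$$\Delta=\max_\Omega f-\min_\Omega f+2(n+1)\sigma .$$

**Definition 1** *A feasible point $z$ of (1) is stationary if there exists $\Lambda\succeq0$ such that*

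$$0\in\partial f_\omega(z)+D\mathcal F_\omega[z]^*\Lambda+\mathcal N_\Omega(z),\qquad \Lambda\circ\mathcal F_\omega[z]=0,$$

*where $\mathcal N_\Omega$ is the normal cone and $*$ denotes the adjoint.*

Young's inequality [6, Lemma 2] states that

$$\operatorname{He}\{XY\}\preceq XSX^T+Y^TS^{-1}Y\qquad\text{for all } S\succ0. \tag{2}$$

The next definition introduces the quantity that governs our bounds.

**Definition 2** *Let $\Gamma\in\mathbb S^n$ with $\Gamma\succeq0$. A continuous function $\varphi:\Omega\to\mathbb R$ is $\Gamma$-convex if $\varphi(z)+\frac12z^T\Gamma z$ is convex on $\Omega$. Define*

$$\Phi_\Gamma=\operatorname{vol}\Big([0,1]^n+\frac2\sigma\,\Gamma\Omega\Big),\qquad \Phi=\inf\{\Phi_\Gamma:\lambda\text{ is }\Gamma\text{-convex}\}.$$

For a linear matrix inequality, $\Phi=1$. In general, it can be estimated as follows.

**Proposition 1** *(1) If $\lambda$ is $\operatorname{diag}(\gamma_1,\dots,\gamma_n)$-convex, then $\Phi\le\prod_i(1+4\gamma_i/\sigma)$.*

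*(2) For every BMI,*

$$\Phi\le\Big[e\Big(1+\frac{64\beta^2n}{n_y\sigma^2}\Big)\Big]^{n_y}. \tag{3}$$

**PROOF.** The first statement follows from $\Gamma\Omega\subseteq\prod_i[-\gamma_i,\gamma_i]$. For the second, (2) with $X=-\mathcal A[x]$, $Y=\mathcal B[y]$ and $S=\eta I$ gives

$$\operatorname{He}\{\mathcal A[x]\mathcal B[y]\}\succeq-\beta\big(\eta\|x\|^2+\eta^{-1}\|y\|^2\big)I. \tag{4}$$

Let $\Gamma=2\beta\operatorname{diag}(\eta I_{n_x},\eta^{-1}I_{n_y})$. By (4), the function $z\mapsto w^T\mathcal F[z]w$ is $\Gamma$-convex for every unit vector $w$. Hence so is the maximum $\lambda$ of these functions. Choose $\eta=\sigma n_y/(8\beta n)$ and apply the first statement. The coordinates of $x$ contribute $(1+n_y/n)^{n_x}\le e^{n_y}$, and those of $y$ contribute the remaining factor. □

## 3 The sequential parametric convex approximation method

We first recall the algorithm of [6], applied to (1). Its parameters satisfy $\rho>0$ and $0<c_3\le c_1\le1\le c_2$.

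**Algorithm 1** ([6]) Choose a feasible $z_0$ and set $S_0=I$. For $k=0,1,\dots$, let $(z_{k+1},S_{k+1})$ minimize $f_\omega(z)+\frac\rho2\|z-z_k\|^2$ over $z\in\Omega$ and symmetric $S$, subject to

$$\begin{bmatrix}\mathcal F_\omega[z_k]+D\mathcal F_\omega[z_k][z-z_k]&*&*\\ S_k\mathcal A[x-x_k]^T&S-2S_k&*\\ \mathcal B[y-y_k]&0&-S\end{bmatrix}\preceq0,$$

$$c_1I\preceq S\preceq c_2I,\qquad 2S_k-S\succeq c_3I .$$

Only the following properties of the iterates will be used.

**Definition 3** *Fix $\rho,\mu>0$. A run is a sequence $\{z_k\}_{k\ge0}$ such that $z_0$ is feasible for (1) and*

$$z_{k+1}=\arg\min\Big\{f_\omega(z)+\frac\rho2\|z-z_k\|^2:\ z\in\Omega,\ \mathcal H_k[z]\preceq0\Big\}. \tag{5}$$

*Here $\mathcal H_k$ is any matrix polynomial of degree at most two that is convex in the semidefinite order and satisfies*

$$\mathcal F_\omega[z]\preceq\mathcal H_k[z]\preceq\mathcal F_\omega[z]+\mu\|z-z_k\|^2I\qquad\text{for all }z\in\mathbb R^n. \tag{6}$$

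The initial point and the mappings $\mathcal H_k$ may depend on $\omega$ in any way.

**Proposition 2** *Algorithm 1 generates a run with $\mu=\beta(1+c_2^2/c_3)$.*

**PROOF.** Suppose that $z_k$ is feasible. Then $(z_k,S_k)$ is feasible for the subproblem, so a minimizer exists by compactness. Fix $S=S_{k+1}$ and take a Schur complement, as in [6, Proposition 3]. This gives (5) with

$$\mathcal H_k[z]=\mathcal F_\omega[z_k]+D\mathcal F_\omega[z_k][z-z_k]+X\tilde SX^T+Y^TS_{k+1}^{-1}Y,$$

where $X=\mathcal A[x-x_k]$, $Y=\mathcal B[y-y_k]$ and $\tilde S=S_k(2S_k-S_{k+1})^{-1}S_k$. This mapping is convex, and

$$\mathcal H_k[z]-\mathcal F_\omega[z]=X\tilde SX^T+Y^TS_{k+1}^{-1}Y-\operatorname{He}\{XY\}.$$

Since

$$S_{k+1}^{-1}-\tilde S^{-1}=(S_{k+1}^{-1}-S_k^{-1})S_{k+1}(S_{k+1}^{-1}-S_k^{-1})\succeq0,$$

we have $\tilde S\succeq S_{k+1}$, and (2) gives the first inequality in (6). In particular, $z_{k+1}$ is feasible. The second inequality follows from (4) with $\eta=1$, because $\|\tilde S\|$ and $\|S_{k+1}^{-1}\|$ are at most $c_2^2/c_3$. □

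**Remark 1** Keeping $S=I$ gives a convex-concave method of the type in [5]; see [6, Remark 2]. It generates runs with $\mu=2\beta$.

From now on, let $d_k=z_{k+1}-z_k$ and $\ell=\max\{\rho,\mu,\sigma\}$. We use the classical improvement function

$$\psi_\theta(z)=\max\{f_\omega(z)-\theta,\ \lambda_\omega(z)\},\qquad\theta\in\mathbb R .$$

It is $\Gamma$-convex whenever $\lambda$ is.

**Lemma 1** *In every run, each segment $[z_k,z_{k+1}]$ is feasible for (1), and*

$$f_\omega(z_{k+1})\le f_\omega(z_k)-\rho\|d_k\|^2. \tag{7}$$

*Moreover, with $\theta_k=f_\omega(z_{k+1})$,*

$$\psi_{\theta_k}(z)\ge-\ell\|z-z_k\|^2\qquad\text{for all }z\in\Omega. \tag{8}$$

**PROOF.** By (6) and induction, the feasible set of (5) is a convex subset of the feasible set of (1), and it contains $z_k$. The objective of (5) is $\rho$-strongly convex. Comparing its values at $z_k$ and at the minimizer gives (7).

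Now let $z\in\Omega$. If $\mathcal H_k[z]\preceq0$, then $f_\omega(z)+\frac\rho2\|z-z_k\|^2\ge\theta_k$ by optimality. Otherwise, $\lambda_\omega(z)+\mu\|z-z_k\|^2>0$ by (6). In both cases (8) holds. □

## 4 Convergence analysis

Fix $\Gamma$ such that $\lambda$ is $\Gamma$-convex. The propositions below are proved with $\Phi_\Gamma$ in place of $\Phi$, and their stated forms follow by taking the infimum over $\Gamma$. Expectations and probabilities involving all runs or all stationary points are understood as outer ones. The proofs provide measurable majorants.

For a $\Gamma$-convex function $\varphi$ and $u\in\Omega$, we write $g\in\partial_\Gamma\varphi(u)$ if

$$\varphi(z)\ge\varphi(u)+g^T(z-u)-\tfrac12(z-u)^T\Gamma(z-u)\qquad\text{for all }z\in\Omega. \tag{9}$$

If $q$ is differentiable, then

$$u\text{ minimizes }\varphi+q\text{ on }\Omega\quad\Longrightarrow\quad-\nabla q(u)\in\partial_\Gamma\varphi(u). \tag{10}$$

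This is the first-order optimality condition for the sum of the convex function $\varphi+\frac12z^T\Gamma z$ and the differentiable function $q-\frac12z^T\Gamma z$.

Define a positive definite matrix and a norm on $\mathbb R^n$ by

$$P=2\Gamma+\frac{\sigma}{2n}I,\qquad \|v\|_*^2=v^TP^{-1}v\le\frac{2n}\sigma\|v\|^2. \tag{11}$$

For $v\in\mathbb R^n$, let

$$U(v)=\arg\min_{z\in\Omega}\Big\{\varphi(z)+\tfrac12z^TPz-v^Tz\Big\},\qquad G(v)=v-PU(v).$$

The minimizer is unique by strong convexity. By (10), $G(v)\in\partial_\Gamma\varphi(U(v))$. Conversely, if $g\in\partial_\Gamma\varphi(u)$, then (9) gives $U(g+Pu)=u$, and hence $G(g+Pu)=g$.

For $r>0$, the following quantity measures the set on which both the subgradient and the value of $\varphi$ are small:

$$\mathcal V_r(\varphi)=\big\{v:\ \|G(v)\|_*\le(n+1)r,\ \ |\varphi(U(v))|\le6n^2r^2\big\},$$

$$W_r(\varphi)=\frac{\operatorname{vol}\mathcal V_r(\varphi)}{\operatorname{vol}\{v:\|v\|_*\le nr\}} .$$

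By compactness and uniqueness, $U(v)$ depends continuously on $v$ and on $\varphi$ in the uniform norm. This gives the measurability needed below. We first bound $W_r$ from below.

**Lemma 2** *Let $\varphi$ be $\Gamma$-convex.*

*(1) If $g\in\partial_\Gamma\varphi(u)$, $\|g\|_*\le r$ and $|\varphi(u)|\le r^2$, then $\mathcal V_r(\varphi)$ contains the $\|\cdot\|_*$-ball of radius $nr$ centered at $g+Pu$.*

*(2) Let $h>0$ and $w,z'\in\Omega$. Suppose that*

$$\varphi(z)+\ell\|z-w\|^2\ge-h\quad\text{for all }z\in\Omega,\qquad \varphi(z')+2\ell\|z'-w\|^2\le8h .$$

*Then $W_r(\varphi)\ge1$ for $r^2=288\,n\ell h/\sigma$.*

**PROOF.** (1) Let $v=g+Pu$, take $v'$ with $\|v'-v\|_*\le nr$, and put $u'=U(v')$ and $g'=G(v')$. Adding the inequalities (9) at $u$ and $u'$ gives

$$(g'-g)^T(u'-u)\ge-(u'-u)^T\Gamma(u'-u).$$

Since $P\succeq2\Gamma$, it follows that

$$\|v'-v\|_*^2=\|g'-g\|_*^2+2(g'-g)^T(u'-u)+(u'-u)^TP(u'-u)\ge\|g'-g\|_*^2. \tag{12}$$

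Therefore $\|g'\|_*\le(n+1)r$, and

$$\|P(u'-u)\|_*\le\|v'-v\|_*+\|g'-g\|_*\le2nr.$$

Using (9) at both points once more, we obtain

$$|\varphi(u')-\varphi(u)|\le(n+1)r\,\|P(u'-u)\|_*+\tfrac14\|P(u'-u)\|_*^2\le5n^2r^2 .$$

Thus $v'\in\mathcal V_r(\varphi)$.

(2) Let $u$ minimize $\varphi+2\ell\|\cdot-w\|^2$ on $\Omega$. The hypotheses imply

$$-h+\ell\|u-w\|^2\le\varphi(u)+2\ell\|u-w\|^2\le8h .$$

Hence $\ell\|u-w\|^2\le9h$ and $-10h\le\varphi(u)\le8h$. Since $\ell\ge\sigma$, we have $|\varphi(u)|\le r^2$. By (10), $g=4\ell(w-u)$ belongs to $\partial_\Gamma\varphi(u)$. It satisfies $\|g\|^2\le144\ell h$, so $\|g\|_*\le r$ by (11). The first statement now applies. □

The next lemma bounds $W_r$ from above on average.

**Lemma 3** *For every fixed $s\in\mathbb R$ and $r>0$,*

$$\mathbb E\,W_r(\lambda_\omega)\le\frac{45n^2r^2\Phi_\Gamma}\sigma,\qquad \mathbb E\,W_r(\psi_{s-t})\le\frac{45n^2r^2\Phi_\Gamma}\sigma .$$

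**PROOF.** First let $\varphi(z)=\varphi_0(z)+b^Tz+t$, where $\varphi_0$ is a fixed $\Gamma$-convex function, $b$ is uniform on an axis-parallel box $\mathcal Q$, and $t$ is independent and uniform on $[-\sigma,\sigma]$. If $U_0,G_0$ are the maps associated with $\varphi_0$, then

$$U(v)=U_0(v-b),\qquad G(v)=G_0(v-b)+b.$$

Neither map depends on $t$. For fixed $v$ and $b$, the condition on $\varphi(U(v))$ in the definition of $\mathcal V_r$ therefore has probability at most $6n^2r^2/\sigma$.

For the other condition, translate $v$ by $b$ and substitute $g=G_0(v)+b$. Fubini's theorem gives

$$\int_{\mathcal Q}\operatorname{vol}\{v:\|G_0(v)+b\|_*\le(n+1)r\}\,db=\int_{\|g\|_*\le(n+1)r}\operatorname{vol}\{v:G_0(v)\in g-\mathcal Q\}\,dg .$$

Since $v=G_0(v)+PU_0(v)$, the set in the last integrand is contained in $g-\mathcal Q+P\Omega$, which is a translate of $\mathcal Q+P\Omega$. The balls of radii $(n+1)r$ and $nr$ have volume ratio at most $e$. Consequently,

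$$\mathbb E\,W_r(\varphi)\le\frac{6en^2r^2}\sigma\cdot\frac{\operatorname{vol}(\mathcal Q+P\Omega)}{\operatorname{vol}\mathcal Q}. \tag{13}$$

Let $l_1,\dots,l_n$ be the side lengths of $\mathcal Q$, and denote the last ratio by $R(l_1,\dots,l_n)$. Adding a coordinate segment to a compact convex set increases its volume by the length of the segment times the volume of the projection along it. By induction,

$$R(l_1,\dots,l_n)=\sum_{J\subseteq\{1,\dots,n\}}\operatorname{vol}_{|J|}(\pi_JP\Omega)\prod_{i\in J}l_i^{-1}, \tag{14}$$

where $\pi_J$ is the coordinate projection and the empty set contributes $1$. Moreover, $P\Omega\subseteq2\Gamma\Omega+[-\frac\sigma{2n},\frac\sigma{2n}]^n$, and a convex set lies in a translate of any enlargement of itself by a factor greater than one. Hence

$$R(\sigma,\dots,\sigma)\le(1+1/n)^n\Phi_\Gamma\le e\Phi_\Gamma. \tag{15}$$

For $\lambda_\omega$, all side lengths equal $2\sigma$. The first bound follows from (13)–(15) and $6e^2<45$.

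For the second bound, write

$$\psi_{s-t}(z)=\max\{f(z)+(a-b)^Tz-s,\ \lambda(z)\}+b^Tz+t .$$

Conditionally on $a-b$, the maximum is a fixed $\Gamma$-convex function, and $b$ is uniform on a box with sides $l_i=2\sigma-|a_i-b_i|$. These side lengths are independent. The density of $a_i-b_i$ on $[-2\sigma,2\sigma]$ equals $l_i/(4\sigma^2)$, so $\mathbb E\,l_i^{-1}=1/\sigma$. By (14), $\mathbb E\,R(l_1,\dots,l_n)=R(\sigma,\dots,\sigma)$. Now (13) and (15) complete the proof. □

Let $\mathcal I=[\min_\Omega f-(n+1)\sigma,\ \max_\Omega f+(n+1)\sigma]$. This interval has length $\Delta$ and contains $f_\omega(z)+t$ for all $z\in\Omega$. By Lemma 3,

$$Z_r:=\int_{\mathcal I}W_r(\psi_{s-t})\,ds\qquad\text{satisfies}\qquad\mathbb E\,Z_r\le\frac{45n^2r^2\Delta\Phi_\Gamma}\sigma. \tag{16}$$

Letting $r$ tend to zero in this estimate counts the stationary points.

**Proposition 3** *Under Assumptions 1 and 2, the expected number of stationary points of (1) is at most $180\,n^2\Delta\Phi/\sigma$.*

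**PROOF.** Let $\bar z$ be stationary with multiplier $\Lambda$, and put $\bar\theta=f_\omega(\bar z)$. For $z\in\Omega$, Definition 1 and (4) with $\eta=1$ give

$$(1+\operatorname{trace}\Lambda)\,\psi_{\bar\theta}(z)\ge f_\omega(z)-\bar\theta+\Lambda\circ\mathcal F_\omega[z]\ge-\beta(\operatorname{trace}\Lambda)\|z-\bar z\|^2 .$$

Since $\psi_{\bar\theta}(\bar z)=0$, the point $\bar z$ minimizes $\psi_{\bar\theta}+\beta\|\cdot-\bar z\|^2$. By (10), $0\in\partial_\Gamma\psi_{\bar\theta}(\bar z)$.

Take $\theta\in[\bar\theta,\bar\theta+r^2/4]$. For the function $\psi_\theta$, let $u=U(P\bar z)$ and $g=G(P\bar z)=P(\bar z-u)$. Inequality (9) at $\bar z$ and the optimality of $u$ give, respectively,

$$\psi_\theta(u)\ge-\tfrac14r^2-\tfrac14\|g\|_*^2,\qquad \psi_\theta(u)+\tfrac12\|g\|_*^2\le\psi_\theta(\bar z)\le0 .$$

Thus $\|g\|_*\le r$ and $|\psi_\theta(u)|\le r^2$. By Lemma 2(1), $\mathcal V_r(\psi_\theta)$ contains the ball of radius $nr$ centered at $P\bar z$.

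Consider any $N$ distinct stationary points. For all small $r$, their balls are disjoint. Since $|t|<\sigma$ almost surely, the corresponding intervals of values $s=\theta+t$ also lie in $\mathcal I$ for small $r$. Hence $Z_r\ge Nr^2/4$. The number of stationary points is therefore at most $\liminf_{j\to\infty}4j^2Z_{1/j}$. Fatou's lemma and (16) prove the claim. □

Define

$$K=\frac{13000\,n^3\ell\,\Phi}{\sigma^2}.$$

The next result replaces the constraint qualification assumed in [6].

**Proposition 4** *Under Assumptions 1 and 2, let $0<\chi<1$ and $M=K(\Delta+2n\rho)/\chi$. With probability at least $1-\chi$, the following holds for all runs and all $k$. There exists $\Lambda\succeq0$ with $\operatorname{trace}\Lambda\le M$ such that*

$$\operatorname{dist}\big(0,\ \partial f_\omega(z_{k+1})+D\mathcal F_\omega[z_{k+1}]^*\Lambda+\mathcal N_\Omega(z_{k+1})\big)\le(\rho+2\mu M)\|d_k\|,$$

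$$|\Lambda\circ\mathcal F_\omega[z_{k+1}]|\le\mu M\|d_k\|^2 .$$

**PROOF.** Put $h=\chi/K$. Suppose that some feasible $w$ satisfies $\lambda_\omega(z)+\ell\|z-w\|^2\ge-h$ for all $z\in\Omega$. Lemma 2(2), with $z'=w$, gives $W_r(\lambda_\omega)\ge1$ for $r^2=288n\ell h/\sigma$. By Lemma 3 and Markov's inequality, this event has probability at most $Kh=\chi$, since $45\cdot288<13000$.

Outside this event, (6) shows that every subproblem (5) has a point $\tilde z\in\Omega$ with $\mathcal H_k[\tilde z]\preceq-hI$. By convex duality under Slater's condition, there exists $\Lambda\succeq0$ such that $\Lambda\circ\mathcal H_k[z_{k+1}]=0$ and $z_{k+1}$ minimizes

$$f_\omega(z)+\tfrac\rho2\|z-z_k\|^2+\Lambda\circ\mathcal H_k[z] \tag{17}$$

on $\Omega$. Comparing the values at $\tilde z$ and $z_{k+1}$ gives $h\operatorname{trace}\Lambda\le\Delta+2n\rho$, so $\operatorname{trace}\Lambda\le M$.

The polynomial $\Lambda\circ(\mathcal H_k[z]-\mathcal F_\omega[z])$ has degree at most two and lies between $0$ and $\mu M\|z-z_k\|^2$. It is therefore a quadratic form in $z-z_k$, and its gradient at $z_{k+1}$ has norm at most $2\mu M\|d_k\|$. The optimality condition for (17) gives the first estimate, and complementarity gives the second. □

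We can now state the main result. Let

$$T(\varepsilon)=\sup_{\text{runs}}\ \#\{k:\|z_{k+1}-z_k\|>\varepsilon\},$$

with $T(\varepsilon)=0$ if (1) is infeasible. A run that stops at its first step of length at most $\varepsilon$ solves at most $T(\varepsilon)+1$ subproblems.

**Proposition 5** *Under Assumptions 1 and 2, for $0<\varepsilon<1$,*

$$\mathbb E\,T(\varepsilon)\le13000\,\frac{n^3\ell^2\Delta}{\rho\sigma^2}\ \Phi\ \Big\lceil\log_2\frac{2\sqrt n}\varepsilon\Big\rceil, \tag{18}$$

*where $\Phi$ satisfies (3). Moreover, with probability one, every run has finite length and converges to a stationary point of (1). In particular, these conclusions hold for Algorithm 1.*

**PROOF.** Fix $\delta>0$, and let $N_\delta$ be the supremum over all runs of the number of indices with $\delta<\|d_k\|\le2\delta$. Put $h=\ell\delta^2$ and $r^2=288n\ell^2\delta^2/\sigma$.

Consider such an index $k$ in some run, and let $\theta\in[\theta_k,\theta_k+\rho\delta^2]$. By (8),

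$$\psi_\theta(z)+\ell\|z-z_k\|^2\ge-\rho\delta^2\ge-h\qquad\text{for all }z\in\Omega.$$

Since $z_{k+1}$ is feasible and $\theta\ge\theta_k$, we also have

$$\psi_\theta(z_{k+1})+2\ell\|d_k\|^2\le8h .$$

Lemma 2(2) therefore gives $W_r(\psi_\theta)\ge1$ on the whole interval $[\theta_k,\theta_k+\rho\delta^2]$.

By (7), this interval is contained in $[f_\omega(z_{k+1}),f_\omega(z_k)]$. The intervals belonging to different indices of one run thus have disjoint interiors, and their translates by $t$ lie in $\mathcal I$. Since $Z_r$ does not depend on the run, $\rho\delta^2N_\delta\le Z_r$. It follows from (16) that

$$\mathbb E\,N_\delta\le\frac{K\ell\Delta}\rho\qquad\text{for every }\delta>0. \tag{19}$$

No step is longer than $2\sqrt n$. Summing (19) over $\delta=2^i\varepsilon$ with $0\le i<\lceil\log_2(2\sqrt n/\varepsilon)\rceil$ proves (18).

Next put $\delta_i=2^{-i}\sqrt n$ for $i\ge0$. The length of every run is at most $\sum_i2\delta_iN_{\delta_i}$, which has finite expectation by (19). Almost surely, then, every run converges to a feasible point.

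Applying Proposition 4 with $\chi=1/j$, $j=2,3,\dots$, shows that almost surely its conclusion holds for some finite $M$. Along any run, the multipliers and the subgradients of $f_\omega$ are then bounded. Pass to a convergent subsequence in the two estimates of Proposition 4. Since $d_k\to0$ and the graphs of $\partial f_\omega$ and $\mathcal N_\Omega$ are closed, the limit satisfies Definition 1. □

**Remark 2** The tolerance $\varepsilon$ may be arbitrarily small compared with $\sigma$. By Proposition 4, a stationarity residual of at most $\varepsilon'$ is obtained with probability at least $1-\chi$ by choosing $\varepsilon=\varepsilon'/(\rho+2\mu M)$. Thus $M$ enters the iteration bound only logarithmically.

Without noise, no uniform logarithmic bound is possible. For example, minimizing $2\rho\varepsilon$ times one coordinate over the cube, with an inactive constraint, can take on the order of $1/\varepsilon$ steps of length $2\varepsilon$.

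**Remark 3** Inequality (12) is Minty's parametrization of a monotone graph [15], taken in a metric adapted to $\Gamma$. Its use for subgradients of nonconvex functions is standard [16]. Counting solutions through volumes is the idea behind the area and Kac-Rice formulas, and Lemma 3 plays the role of a quantitative Sard theorem [17] without requiring higher derivatives. The constant $1$ in (12) is essential to the proof: a larger fixed constant would replace the factor $e$ in (13) by one that is exponential in $n$.

## 5 Example

Consider first the output feedback problem of [6, Section 5], with constraint

$$\operatorname{He}\{XA\}+\operatorname{He}\{X(BFC-\alpha I)\}\preceq0,$$

where $X$ is the Lyapunov matrix. Restrict $X$, $F$ and $\alpha$ to a compact convex set, and rescale it into the unit cube. The complicating variables are $\alpha$ and the free entries of $F$. For a fixed number of gains, (3) and (18) give a bound for the perturbed problem that is polynomial in the plant order, the norms of $B$ and $C$, the bounds on the variables, and $1/\sigma$.

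We next construct a BMIP showing that the dependence on $\Phi$ is necessary. Let $m\ge1$ and $0<\sigma\le1/(2400m)$, and put

$$Q=\Big\lfloor\frac1{400m\sigma}\Big\rfloor\ge6 .$$

Let $w$ be the piecewise linear interpolant of $s\mapsto s^2$ at the multiples of $1/Q$. With $x=(x_1,\dots,x_m,\xi,\zeta)$ and $y\in\mathbb R^m$, define

$$\begin{aligned}
\Omega&=\{z\in[-1,1]^{2m+2}:\ x_i=y_i,\ i=1,\dots,m\},\\
f(z)&=\zeta+\frac1{4m}\sum_{i=1}^m w(y_i),\\
\mathcal F[z]&=-\zeta-\frac1{4m}\sum_{i=1}^mx_iy_i+4\sigma\xi\sum_{i=1}^mQ^{1-i}y_i .
\end{aligned} \tag{20}$$

Here $p=1$, $n_y=m$, $\Delta\le3$, and we may take $\beta=1$. The construction traps each $y_i$ near a multiple of $1/Q$. These multiples serve as digits of a number that nearly cancels the noise acting on $\xi$.

**Proposition 6** *For the data (20) and every $\omega\in[-\sigma,\sigma]^{2n+1}$, there is a feasible initial point from which every run begins with at least*

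$$\frac{\rho\,Q^m}{40\sigma}-1$$

*consecutive steps longer than $\varepsilon=\sigma Q^{-m}/(6\ell)$.*

**PROOF.** Put $\tau=5\sigma Q^{-m}$ and $\kappa=(1+a_\zeta)/(1-b_\zeta)$, so that $|\kappa-1|\le3\sigma$. The function $L=f_\omega+\kappa\mathcal F_\omega$ does not depend on $\zeta$. On $\Omega$, it equals

$$L=\frac1{4m}\sum_i\big(w(y_i)-y_i^2\big)+\frac{1-\kappa}{4m}\|y\|^2+q^Ty+\xi\,s(y)+\kappa t,$$

where $\|q\|_\infty\le5\sigma$ and

$$s(y)=a_\xi+\kappa b_\xi+4\kappa\sigma\sum_iQ^{1-i}y_i .$$

As the $y_i$ range over the multiples of $1/Q$ in $[-1,1]$, the last sum attains every multiple of $Q^{-m}$ in $[-1,1]$. The corresponding values of $s$ have spacing at most $\tau$ and extend beyond both ends of $[0,2\tau]$. Hence some such point $y^*$ satisfies $\tau\le s(y^*)\le2\tau$.

Choose $z_0$ with $x_i=y_i=y_i^*$, with $\xi=0$, and with $\zeta$ determined by $\mathcal F_\omega[z_0]=0$. Then $|\zeta|\le1/2$, so $z_0$ is feasible.

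If $\|y-y^*\|_\infty\le1/(2Q)$, then $w(y_i)-y_i^2\ge|y_i-y_i^*|/(2Q)$. The first term of $L$ is therefore at least $50\sigma\|y-y^*\|_1$. For fixed $|\xi|\le1$, the remaining terms change by at most $11\sigma\|y-y^*\|_1$ between $y^*$ and $y$. At feasible points, $f_\omega=L+\kappa|\mathcal F_\omega|$. Thus every feasible $z$ with $\|y-y^*\|_\infty\le1/(2Q)$ satisfies

$$f_\omega(z_0)-f_\omega(z)+39\sigma\|y-y^*\|_1+\kappa|\mathcal F_\omega[z]|\le2\tau. \tag{21}$$

By Lemma 1 and the convexity of $f_\omega$, the polygonal path through the iterates is feasible and satisfies $f_\omega\le f_\omega(z_0)$. Since $2\tau/(39\sigma)<1/(2Q)$, inequality (21) prevents this path from reaching $\|y-y^*\|_\infty=1/(2Q)$. Hence (21) holds at every iterate. Together with (7), it gives

$$\sum_k\|d_k\|^2\le2\tau/\rho. \tag{22}$$

It also gives $3\tau/4\le s(y)\le3\tau$ and $|\mathcal F_\omega|\le3\tau$ at every iterate. The latter inequality and (20) imply $|\zeta|\le1/2$.

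Let $N$ be the first index with $\|d_N\|\le\varepsilon=\tau/(30\ell)$. It exists by (22). We claim that $\xi<-1/2$ at $z_{N+1}$. Suppose otherwise, and let $v$ be the direction whose only nonzero components are

$$v_\xi=-1,\qquad v_\zeta=\frac{a_\xi-s(y)/(1+\kappa)}{1+a_\zeta},$$

where $y$ is taken from $z_{N+1}$. Then $|v_\zeta|\le1$. Both $f_\omega$ and $\mathcal F_\omega$ are affine along $v$, with the common slope $-s(y)/(1+\kappa)\le-\tau/3$.

Since $\varepsilon\le1/36$, the point $z=z_{N+1}+\varepsilon v$ belongs to $\Omega$, and $\|z-z_N\|\le3\varepsilon$. However,

$$\psi_{\theta_N}(z)\le-\varepsilon\tau/3=-10\ell\varepsilon^2<-\ell\|z-z_N\|^2,$$

which contradicts (8). This proves the claim.

It follows that $\sum_{k\le N}\|d_k\|\ge1/2$. By the Cauchy-Schwarz inequality and (22), $N+1\ge\rho/(8\tau)=\rho Q^m/(40\sigma)$. □

**Remark 4** Fix $\rho>0$ and $\mu\ge2$. For fixed $n_y$, Proposition 6 shows that the exponent of $1/\sigma$ in a bound of the form (18) must be at least $n_y+1$. The exponent obtained from (3) is $2n_y+2$.

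In terms of $\Phi$, the exponent in (18) is exact. For (20), the function $\lambda$ is $\Gamma$-convex for the diagonal matrix with entry $8\sigma$ for $\xi$, entry $1/(2m)+4\sigma$ for each $y_i$, and zeros elsewhere. Proposition 1 gives $\Phi\le33\,(3/(m\sigma))^m$. Take $\sigma=m^{-2}$ and let $m\to\infty$. Then

$$\Phi\le33(3m)^m,\qquad Q^m\ge(m/800)^m,\qquad\log(1/\varepsilon)=O(m\log m).$$

Therefore $\Phi$ cannot be replaced in (18) by $\Phi^\vartheta$ with $\vartheta<1$, even at the cost of additional polynomial factors in $n$ and $1/\sigma$.

## 6 Conclusion

We have bounded the expected number of iterations of sequential convex approximation, and the expected number of stationary points, for every BMIP on a compact convex set after a random affine perturbation. The iteration bound is logarithmic in the inverse tolerance and holds for the worst feasible initial point. Both bounds are polynomial when the number of complicating variables is fixed, and the power of $\Phi$ in the iteration bound is optimal. The results do not assert that the limit is a local minimizer. The exact exponent of $1/\sigma$ in terms of $n_y$ remains open.

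## References

[1] H. D. Tuan and P. Apkarian, "Low nonconvexity-rank bilinear matrix inequalities: algorithms and applications in robust controller and structure designs," *IEEE Transactions on Automatic Control*, vol. 45, 2000.

[2] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *Journal of Global Optimization*, vol. 1, 1991.

[3] B. R. Marks and G. P. Wright, "A general inner approximation algorithm for nonconvex mathematical programs," *Operations Research*, vol. 26, 1978.

[4] A. Beck, A. Ben-Tal, and L. Tetruashvili, "A sequential parametric convex approximation method with applications to nonconvex truss topology design problems," *Journal of Global Optimization*, vol. 47, 2010.

[5] Q. Tran Dinh, S. Gumussoy, W. Michiels, and M. Diehl, "Combining convex-concave decompositions and linearization approaches for solving BMIs, with application to static output feedback," *IEEE Transactions on Automatic Control*, vol. 57, 2012.

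[6] D. Lee and J. Hu, "A sequential parametric convex approximation method for solving bilinear matrix inequalities," manuscript, Purdue University.

[7] F. Facchinei, V. Kungurtsev, L. Lampariello, and G. Scutari, "Ghost penalties in nonconvex constrained optimization: diminishing stepsizes and iteration complexity," *Mathematics of Operations Research*, vol. 46, 2021.

[8] J. Bolte and E. Pauwels, "Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs," *Mathematics of Operations Research*, vol. 41, 2016.

[9] F. Messerer, K. Baumgärtner, and M. Diehl, "Survey of sequential convex programming and generalized Gauss-Newton methods," *ESAIM: Proceedings and Surveys*, vol. 71, 2021.

[10] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM Journal on Optimization*, vol. 26, 2016.

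[11] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, 2004.

[12] D. Arthur, B. Manthey, and H. Röglin, "Smoothed analysis of the k-means method," *Journal of the ACM*, vol. 58, 2011.

[13] J. A. Kelner and E. Nikolova, "On the hardness and smoothed complexity of quasi-concave minimization," in *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2007.

[14] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization," arXiv:2611.14282, 2026.

[15] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, 1962.

[16] R. A. Poliquin and R. T. Rockafellar, "Prox-regular functions in variational analysis," *Transactions of the American Mathematical Society*, vol. 348, 1996.

[17] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Mathematische Annalen*, vol. 264, 1983.
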